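# Language Model Alignment with Memory: Vanishing Divergence and Its Error Exponent

Claude

*Autonomous unpublished manuscript*

**Abstract.** Language model (LM) alignment seeks a distribution that earns a high reward while staying near a reference LM. KL-constrained RL gives the optimal such distribution, and best-of-$n$ sampling is a simple substitute for it. For a Markov LM with outputs of length $m$, KL budget $m\delta$ and $n=\exp(m\delta)$, Balasundaram and Rameshwar [1] proved that the KL-divergence between the two aligned distributions is $o(m)$. In this paper, we show that the *unnormalized* divergence can be driven to zero, and even made exponentially small, by drawing the number of samples at random. Under a regularity condition on the reward, the smallest divergence attainable with at most $\exp(m\delta+zv)$ samples tends to $-\log\Phi(z)$, where $v$ is an explicit multiple of $\sqrt m$. No rule that selects one of these samples does better. For lattice rewards and at most $\exp(m\rho)$ samples, $\rho>\delta$, the divergence decays exponentially in $m$, and we find the exact exponent. Finally, for ordinary best-of-$n$, we show that the divergence on the first $k$ tokens vanishes if and only if $k=o(m)$, and we compute its limit when $k/m$ converges.

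## I. Introduction

A language model is aligned by shifting its output distribution towards responses of high reward. In KL-constrained reinforcement learning (RL), the expected reward is maximized over a KL ball around the reference distribution $Q$, and the optimizer is an exponential tilt $q_\beta$ of $Q$. In best-of-$n$ alignment, one draws $n$ responses from $Q$ and keeps the one with the largest reward. The second method needs only samples and comparisons between their rewards.

The work of [2] linked the two methods for i.i.d. tokens and additive rewards. With KL budget $m\delta$ and $n=\exp(m\delta)$, the divergence between the two aligned distributions is $o(m)$. The main theorem of [1] extends this to Markov outputs. Such a bound allows the divergence to tend to infinity, and so it does not show that the two outputs are hard to distinguish. This suggests a first question: *Can picking the highest-reward sample reproduce the KL-constrained RL distribution with a divergence that itself vanishes, and how quickly?* A second question concerns a reader who sees only the beginning of the response: *For how many tokens do ordinary best-of-$n$ and KL-constrained RL remain indistinguishable?*

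Several variants of best-of-$n$ bear on the first question. The idea of randomizing the number of samples appears in Best-of-Poisson [4], which is close to the tilted distribution when the reward is uniformly distributed. Soft best-of-$n$ [5] and ExpBoN [6] add noise to the rewards, and converge to $q_\beta$ for a fixed model as $n\to\infty$. The geometric bound of [6] takes effect when $n$ is of order $\max(q_\beta/Q)$, which in our setting is exponentially larger than $\exp(m\delta)$. For methods that use the numerical likelihood ratio, the required sample size is studied in [7], [8]. We keep the hard maximum and the given reward, and randomize only the number of samples.

**Our Contributions.** We work under the assumptions of [1].

- With the same budget of $\exp(m\delta)$ samples, a log-normal number of samples improves $o(m)$ to $O(1)$ for every reward.
- For regular rewards, defined below, the optimal divergence at this budget tends to $\log 2$. It tends to zero exactly when $(\log n-m\delta)/\sqrt m\to\infty$.
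- For lattice rewards and a larger exponential budget, the two distributions can be made exactly proportional outside an exponentially unlikely set. This gives the exact error exponent.
- For ordinary best-of-$n$, we determine the limiting divergence on prefixes.

We also show that neither randomization nor regularity can be dropped from the vanishing result. Several proofs are deferred to the appendices.

## II. Problem Formulation and Our Results

### A. Notation and Assumptions

The prompt is fixed, and $\mathcal Y$ is a finite set of contexts. Logarithms are natural. We write $\varphi$ and $\Phi$ for the standard normal density and CDF. Positive constants $c,C$ do not depend on $m$ and may change between lines. All statements are for sufficiently large $m$.

**Assumption II.1.** The output $y^{m+1}=(y_0,\dots,y_m)$ has distribution $Q(y^{m+1})=\pi_{y_0}\prod_{t=1}^mP_{y_{t-1}y_t}$, where $P$ is irreducible and aperiodic with stationary distribution $\pi$.

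**Assumption II.2.** The reward is $R=R(y^{m+1})=\sum_{t=1}^m r_{y_{t-1}y_t}$.

Let $(G_b)_{ij}=P_{ij}e^{br_{ij}}$. For real $b$, let $\Lambda(b)$ be the logarithm of the Perron eigenvalue of $G_b$, and put
$$L_m(b)=\log(\pi^\top G_b^m\mathbf 1),\qquad q_b=Q\,e^{bR-L_m(b)}.$$

**Assumption II.3.** We have $0<\delta<\delta_{\max}:=\sup_{b>0}\{b\Lambda'(b)-\Lambda(b)\}$.

The last assumption says that some tilted chain has KL rate $\delta$, as is also required in [1]. It implies $\Lambda''>0$ (Lemma III.1).

For $s=\Lambda'(b)$, let $J(s)=bs-\Lambda(b)$, so that $J'(s)=b$. For $0\le\rho<\delta_{\max}$, let $s_\rho\ge\Lambda'(0)$ solve $J(s_\rho)=\rho$. Define $\beta_*>0$ by $\Lambda'(\beta_*)=s_\delta$, and set
$$\sigma^2=\Lambda''(\beta_*),\qquad v=\beta_*\sigma\sqrt m,\qquad J_*(s)=J(s)-\beta_*s+\Lambda(\beta_*).$$
The number $J_*(s_\rho)$ is the KL rate of the tilted chain with budget $\rho$ relative to the one with budget $\delta$. In particular, $J_*(s_0)$ is the KL rate of the reference chain relative to the aligned chain.

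Consider pairs of positive-probability paths having the same length, first state and last state. Let $\mathcal H$ be the closed subgroup of $\mathbb R$ generated by their reward differences. We call the reward

- *non-arithmetic* if $\mathcal H=\mathbb R$;
- *lattice*, with span $h>0$, if $\mathcal H=h\mathbb Z$ and all $r_{ij}$ with $P_{ij}>0$ are congruent modulo $h$;
- *regular* in either case.

Per-token rewards on i.i.d. outputs, the setting of [2], are always regular, because $\mathcal H$ then contains every difference of token rewards. If $P$ has positive entries, almost every reward matrix is non-arithmetic, because $\mathcal H$ contains both $r_{ij}+r_{ji}-2r_{ii}$ and $r_{ij}+r_{ji}-2r_{jj}$.

### B. Problem Formulation

**KL-constrained RL:** The maximizer of $\mathbb E_q[R]$ subject to $d_{KL}(q,Q)\le m\delta$ is $q_\beta$ [1, Theorem II.1], where $\beta=\beta_m>0$ solves
$$\beta L_m'(\beta)-L_m(\beta)=m\delta. \tag{1}$$

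**Best-of-$N$:** Let $q^{\rm best}_{n,m}$ be the distribution of the highest-reward sequence among $n$ independent draws from $Q$, with ties broken uniformly. Let $N$ be a random positive integer, independent of the draws. Best-of-$N$ has distribution $q^{\rm best}_{N,m}=\sum_n\mathbb P(N=n)\,q^{\rm best}_{n,m}$. The smallest divergence attainable with at most $n$ samples is
$$D_m(n)=\min_{N:\,1\le N\le n}d_{KL}(q^{\rm best}_{N,m},q_\beta).$$

Our two questions are then as follows.

*(Q1)* How does $D_m(n)$ behave as $m\to\infty$?

*(Q2)* For $n=\lfloor e^{m\delta}\rfloor$, what is the divergence between the laws of $(Y_0,\dots,Y_k)$ under $q^{\rm best}_{n,m}$ and $q_\beta$?

### C. Our contributions towards (Q1)

Our first theorem describes budgets near $\exp(m\delta)$.

**Theorem II.1.** *Let $z\in\mathbb R$ and $\log n=m\delta+zv+o(\sqrt m)$.*

1. *For every reward, $D_m(n)=O(1)$.*
2. *For every regular reward,*
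$$\lim_{m\to\infty}D_m(n)=-\log\Phi(z).$$
3. *If $q$ is the output distribution of any rule that returns one of $n$ independent draws from $Q$, then $\liminf_m d_{KL}(q,q_\beta)\ge-\log\Phi(z)$.*

The upper bounds are obtained with
$$N=\lfloor\exp(m\delta+vZ)\rfloor,\qquad Z\sim\mathcal N(0,1)\ \text{conditioned on }[z_1,z_2]. \tag{2}$$
This choice depends on the model only through the number $\beta_*\sigma$.

**Corollary II.2.** *For a regular reward, $D_m(e^{m\delta})\to\log2$. Further, $D_m(n)\to0$ if and only if $(\log n-m\delta)/\sqrt m\to\infty$. In that case, vanishing divergence can be achieved while keeping $d_{KL}(q^{\rm best}_{N,m},Q)\le m\delta$.*

For a larger exponential budget, the convergence is exponentially fast.

**Theorem II.3.** *For a lattice reward and $\delta<\rho<\delta_{\max}$,*
$$\lim_{m\to\infty}-\frac1m\log D_m(e^{m\rho})=\min\{J_*(s_\rho),\,J_*(s_0)\}>0 .$$

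Thus the exponent increases with $\rho$ until it reaches $J_*(s_0)$, after which more samples do not improve it.

**Example II.1.** Take i.i.d. fair bits with $r_{ij}=1+j$, and let $d$ denote binary KL-divergence. If $\delta=d(a,\frac12)$ and $\rho=d(a',\frac12)$ with $\frac12<a<a'<1$, the exponent is $\min\{d(a',a),d(\frac12,a)\}$.

The achievability half of Theorem II.3 comes from an exact identity.

**Theorem II.4.** *Let the reward be lattice and $0<\rho_1<\delta<\rho_2<\rho<\delta_{\max}$. Let $\mathcal E=\{ms_{\rho_1}\le R\le ms_{\rho_2}\}$ and $\varepsilon_m=q_\beta(\mathcal E^c)$. There are a random $N\le e^{m\rho}$ and a number $c_m=1+O(\varepsilon_m)$ such that*
$$q^{\rm best}_{N,m}(y^{m+1})=c_m\,q_\beta(y^{m+1})\qquad\text{for every }y^{m+1}\in\mathcal E.$$

The next two propositions explain the need for randomization and for regularity. The first also recovers the main theorem of [1].

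**Proposition II.5.** *For every reward and every deterministic $n\ge1$, we have $d_{KL}(q^{\rm best}_{n,m},q_\beta)\ge\frac12\log m-C$, with $C$ independent of $n$. For $n=\lfloor e^{m\delta}\rfloor$, the divergence is at most $\frac12\log m+C$.*

**Proposition II.6.** *Let $\mathcal Y=\{0,1\}$, $P_{ij}=\frac12$, $0<\delta<\log2$ and $r_{ij}=1+j+\epsilon(j-i)$. If $\epsilon>0$ is small enough, then $\liminf_m\inf_Nd_{KL}(q^{\rm best}_{N,m},q_\beta)>0$.*

Theorems II.1, II.3 and II.4 are proved in Section V, and the propositions in Appendices D and E.

### D. Our contributions towards (Q2)

Here the algorithm and the value of $n$ are those of [1]. Write $q|_k$ for the law of $(Y_0,\dots,Y_k)$ under $q$.

**Theorem II.7.** *Let the reward be regular, $n=\lfloor e^{m\delta}\rfloor$ and $k/m\to\theta\in[0,1]$. Then*
$$\lim_{m\to\infty}d_{KL}\big(q^{\rm best}_{n,m}|_k,\ q_\beta|_k\big)=\frac12\Big(\log\frac1{1-\theta}-\theta\Big),$$
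*where the right side is $+\infty$ for $\theta=1$. In particular, the divergence vanishes if and only if $k=o(m)$.*

The threshold $k=o(m)$ is familiar for i.i.d. variables conditioned on their sum [9], [10]; see [11] for Markov conditioning. Our proof, in Section VI, adapts the local limit argument of [9].

## III. Local Behavior of the KL-Constrained RL Solution

We use two standard facts. First, the Perron–Frobenius theorem [12, Chapter 8] and analytic perturbation of a simple eigenvalue [13, Chapter II] give
$$G_b^m=e^{m\Lambda(b)}\big(\Pi_b+O(\eta^m)\big),\qquad\eta<1, \tag{3}$$
uniformly on a complex neighborhood of any compact real interval. Here $\Lambda$ and the projection $\Pi_b$ are analytic, and $\Pi_b$ has positive entries for real $b$.

Second, for real $b,t$, Wielandt's theorem [12, Chapter 8] says that the spectral radius of $G_{b+\mathrm it}$ is at most $e^{\Lambda(b)}$. Equality requires $e^{\mathrm itr_{ij}}=u\,u_i/u_j$ whenever $P_{ij}>0$, for some numbers $u,u_i$ of modulus one. In that case $e^{\mathrm itR}$ depends only on the length and endpoints of the path, so $t\mathcal H\subset2\pi\mathbb Z$.

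These facts yield a local limit theorem by Nagaev's method [14]. Appendix A proves it with the uniformity that we need.

**Lemma III.1.** *We have $\mathcal H\ne\{0\}$, and $\sigma_b^2:=\Lambda''(b)>0$ for all real $b$. For each fixed positive $a\in\mathcal H$,*
$$\sigma_b\sqrt m\;q_b\big(R\in(x,x+a]\big)=a\,\varphi\Big(\frac{x-m\Lambda'(b)}{\sigma_b\sqrt m}\Big)+o(1),$$
*uniformly in $x\in\mathbb R$ and in $b$ in compact sets. The same holds conditionally on $Y_0$.*

By (3), $L_m-m\Lambda$ and its derivatives are locally bounded, uniformly in $m$. Hence (1) gives $\beta=\beta_*+O(1/m)$ and $L_m'(\beta)=ms_\delta+O(1)$. Define
$$K(x)=\beta x-L_m(\beta),\qquad \xi(x)=\frac{K(x)-m\delta}{v}=\frac{\beta\,(x-L_m'(\beta))}{v},\qquad p_x=q_\beta(R=x).$$
Thus $q_\beta=Qe^{K(R)}$. Expanding the moment generating function with (3) shows that $\xi(R)$ is asymptotically standard normal under $q_\beta$. For $s$ in the range of $\Lambda'$, the Chernoff bound gives
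$$q_\beta(R\ge ms)\le Ce^{-mJ_*(s)}\ \ (s>s_\delta),\qquad q_\beta(R\le ms)\le Ce^{-mJ_*(s)}\ \ (s<s_\delta). \tag{4}$$

## IV. A Gumbel Scale for the Reward

We now change the reward scale so that varying $n$ becomes a translation. Let $\mathcal R_m$ be the support of $R$, and put
$$F(x)=Q(R\le x),\qquad\tau(x)=-\log(-\log F(x)),\qquad T_x=(\tau(x-),\tau(x)].$$
Let $W$ be a Gumbel variable, independent of $N$, with density $g(w)=\exp(-w-e^{-w})$.

The best-of-$n$ reward equals $x$ with probability $F(x)^n-F(x-)^n$ (see [3]). Since $\mathbb P(\log n+W\le\tau(x))=F(x)^n$, we obtain
$$q^{\rm best}_{N,m}(R=x)=\mathbb P(\log N+W\in T_x). \tag{5}$$
Given $R=x$, both aligned distributions equal $Q(\cdot\mid R=x)$. Their likelihood ratio on sequences is therefore $\ell_N(R)$, where
$$\ell_N(x)=q^{\rm best}_{N,m}(R=x)/p_x,\qquad x\in\mathcal R_m.$$

The following three lemmas are proved in Appendix B. The first bounds the likelihood ratio everywhere.

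**Lemma IV.1.** *Fix $M$. If $|\log n-m\delta|\le Mv$ and $x\in\mathcal R_m$, then*
$$\ell_n(x)\le C_M\sqrt m\,e^{-|w_n(x)|},\qquad w_n(x):=K(x)-\log n+\tfrac12\log m.$$

The second says that $q_\beta$ is locally Gaussian on the new scale.

**Lemma IV.2.** *Let the reward be regular, and fix $M$. Uniformly over $x\in\mathcal R_m$ with $|\xi(x)|\le M$ and over $t\in T_x$,*
$$p_x=(1+o(1))\,|T_x|\,\frac{\varphi(\xi(x))}{v},\qquad t=K(x)+\log\frac v{\varphi(\xi(x))}+O(1).$$
*For a non-arithmetic reward, the $O(1)$ term is $o(1)$.*

The third collects estimates of Bahadur–Rao type [15]. Define $b_x$ by $\Lambda'(b_x)=x/m$. For a lattice reward, the *lattice points* are the elements of the coset of $h\mathbb Z$ containing $\mathcal R_m$.

**Lemma IV.3.** *The following hold uniformly for $b_x$ in a compact subset of $\mathbb R\setminus\{0\}$.*

1. *If $b_x>0$, both $\tau(x)$ and $\tau(x-)$ equal $mJ(x/m)+\frac12\log m+O(1)$.*
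2. *If the reward is lattice and $x$ is a lattice point, then*
$$p_x=e^{-mJ_*(x/m)+O(\log m)},\qquad p_{x+h}/p_x=e^{(\beta_*-b_x)h}+o(1).$$
*Further, $|T_x|=b_xh+o(1)$ if $b_x>0$, and $F(x)/F(x-h)=e^{|b_x|h}+o(1)$ if $b_x<0$.*

## V. Connecting the KL-Constrained RL and Best-of-$N$ Solutions

### A. Budgets near $\exp(m\delta)$

*Proof of Theorem II.1.* Fix $z_1<z_2<z$ and take $N$ as in (2), so that $N\le n$. Put $\alpha=\Phi(z_2)-\Phi(z_1)$ and $X=m\delta+vZ$. Then $0\le X-\log N\le e^{-cm}$, and the density of $X$ satisfies
$$f_X(t)\le\frac1{\alpha v}\,\varphi\Big(\frac{t-m\delta}v\Big).$$
Averaging Lemma IV.1 over $N$ gives
$$\ell_N(x)\le C\sqrt m\;\mathbb E\,e^{-|K(x)+\frac12\log m-X|}\le C\sqrt m\,\sup f_X=O(1).$$
Since the divergence is at most $\log\max_x\ell_N(x)$, part 1 follows.

Now let the reward be regular, and let $M=\max(|z_1|,|z_2|)+1$. If $|\xi(x)|>M$, then $|w_N(x)|\ge v/2$ for every value of $N$. Lemma IV.1 then gives $\ell_N(x)=o(1)$ uniformly.

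If $|\xi(x)|\le M$ and $t\in T_x$, Lemma IV.2 gives $(t-m\delta)/v=\xi(x)+o(1)$. The functions $g$ and $\varphi$ are Lipschitz, and $\mathbb E|W|<\infty$. So the density of $\log N+W$ at $t$ is
$$\mathbb E\,g(t-\log N)\le\mathbb E\,f_X(t-W)+Ce^{-cm}\le\frac{\varphi(\xi(x))+o(1)}{\alpha v}.$$
Integrate over $T_x$ and use (5) and Lemma IV.2. Together with the previous case, this gives
$$\max_x\ell_N(x)\le(1+o(1))/\alpha. \tag{6}$$
Letting $z_1\to-\infty$ and $z_2\uparrow z$ yields $\limsup D_m(n)\le-\log\Phi(z)$.

For part 3, the union bound gives $q\le nQ$, the observation also behind the lower bounds of [8]. Let $B=\{K(R)\le\log(nm)\}$. Then $q(B^c)\le nQ(B^c)\le1/m$. Also $q_\beta(B)\to\Phi(z)$, because $\xi(R)$ is asymptotically normal. By data processing,
$$d_{KL}(q,q_\beta)\ge q(B)\log\frac{q(B)}{q_\beta(B)}+q(B^c)\log q(B^c)\longrightarrow-\log\Phi(z).$$
This proves part 3 and completes part 2. ∎

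*Proof of Corollary II.2.* The first claim is the case $z=0$. The second follows from Theorem II.1 because $D_m(n)$ is nonincreasing in $n$. For the last claim, let $z_2=-z_1$ tend to infinity slowly enough that $N\le n$ and (6) remain valid. Convexity and $q^{\rm best}_{n,m}\le nQ$ give $d_{KL}(q^{\rm best}_{N,m},Q)\le\mathbb E\log N\le m\delta$. ∎

### B. Exact agreement

By (5), we need a nonnegative mixing density whose convolution with $g$ gives each cell $T_x$ the mass $p_x$. We construct an approximate solution and then correct it. The correction uses a weighted form of Wiener's theorem on translates [16], proved in Appendix C.

**Lemma V.1.** *Let $\kappa_-<0<\kappa_+<1$ and $\omega(w)=\max(e^{\kappa_-w},e^{\kappa_+w})$. The functions $\psi*g$, with $\psi$ continuous and compactly supported, are dense in $L^1(\omega(w)\,dw)$.*

*Proof of Theorem II.4.* Choose $0<\rho_1'<\rho_1$ and $\rho_2<\rho_2'<\rho$. Let $\mathcal V$ and $\mathcal V'$ be the sets of lattice points in $[ms_{\rho_1},ms_{\rho_2}]$ and $[ms_{\rho_1'},ms_{\rho_2'}]$, respectively. Let $U$ be the closure of $\bigcup_{x\in\mathcal V'}T_x$.

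By Lemma IV.3, $U$ is an interval contained in $[cm,m\rho]$. The lengths of its cells lie between two positive constants $a_0$ and $a_1$. The cells indexed by $\mathcal V$ are at distance at least $cm$ from the ends of $U$.

*Step 1: A comparison function.* Define $f$ on $U$ by setting $f(\tau(x))=p_x$ at all cell endpoints and making $\log f$ linear on each cell. Set $f=0$ outside $U$. By Lemma IV.3, the slope of $\log f$ on $T_x$ is $-\kappa_x+o(1)$, where
$$\kappa_x=1-\beta_*/b_x.$$
These numbers stay in a compact subset of $(-\infty,1)$. We can therefore fix $\omega$ as in Lemma V.1 so that
$$f(t-w)\le f(t)\,\omega(w)\quad(t\in U,\ w\in\mathbb R),\qquad cp_x\le f\le Cp_x\ \text{ on }\overline{T_x}\quad(x\in\mathcal V'). \tag{7}$$

For a bounded measurable $\mu$ supported in $U$, define $\mathcal A\mu\in\mathbb R^{\mathcal V}$ by
$$(\mathcal A\mu)_x=\frac1{p_x}\int\mu(u)\,\mathbb P\big(\log\lfloor e^u\rfloor+W\in T_x\big)\,du.$$
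We seek $\mu\ge0$ with $\mathcal A\mu=\mathbf 1$.

On $U$ we have $0\le u-\log\lfloor e^u\rfloor\le e^{-cm}$. Also, $\omega(w)\sup_{0\le y\le1}|g'(w+y)|$ is integrable. So (7) and the mean value theorem show that, whenever $|\mu|\le Bf$,
$$(\mathcal A\mu)_x=\frac1{p_x}\int_{T_x}(\mu*g)(t)\,dt+O(Be^{-cm}). \tag{8}$$

*Step 2: An approximate solution.* For $x\in\mathcal V'$, set $\mu_0=f/\gamma(b_x)$ on $T_x$, where
$$\gamma(b)=\Gamma(\beta_*/b)\int_0^{bh}e^{(1-\beta_*/b)u}\,du.$$
Then $cf\le\mu_0\le Cf$ almost everywhere. Let $x\in\mathcal V$ and $t=\tau(x)-u\in T_x$. Since $b_{x+h}-b_x=O(1/m)$, we have, uniformly in $x$, $t$ and bounded $w$,
$$\mu_0(t-w)=(1+o(1))\,p_x\,e^{\kappa_x(u+w)}/\gamma(b_x).$$
The left side is at most $Cp_x\omega(w)$ for all $w$. Moreover, $\int\omega g<\infty$ and $\int e^{\kappa_xw}g(w)\,dw=\Gamma(\beta_*/b_x)$. Dominated convergence, $|T_x|=b_xh+o(1)$ and (8) give
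$$\|\mathcal A\mu_0-\mathbf 1\|_\infty=o(1). \tag{9}$$

*Step 3: The correction.* Given $\epsilon>0$, Lemma V.1 provides a function $\psi$, independent of $m$, such that
$$\zeta:=\psi*g-a_0^{-1}\mathbf 1_{(-a_0,0]}\qquad\text{satisfies}\qquad\int|\zeta|\,\omega\le\epsilon.$$
For $\lambda\in\mathbb R^{\mathcal V}$, put
$$(\mathcal B\lambda)(u)=\sum_{y\in\mathcal V}\lambda_y\,p_y\,\psi(u-\tau(y)).$$
This function is supported in $U$, and only boundedly many terms are nonzero at any point. By (7), $|\mathcal B\lambda|\le C_\psi\|\lambda\|_\infty f$.

The interval $(\tau(y)-a_0,\tau(y)]$ lies inside $T_y$. Hence (8) gives
$$|(\mathcal A\mathcal B\lambda)_x-\lambda_x|\le\|\lambda\|_\infty\Big(\sum_{y\in\mathcal V}\frac{p_y}{p_x}\int_{T_x-\tau(y)}|\zeta(w)|\,dw+o(1)\Big).$$
For $w\in T_x-\tau(y)$, (7) gives $p_y\le Cp_x\omega(w)$. Each $w$ belongs to at most $1+a_1/a_0$ of the sets $T_x-\tau(y)$. The sum is therefore at most $C_0\epsilon$, where $C_0$ does not depend on $\psi$.

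Fix $\epsilon=1/(3C_0)$. Then $\mathcal A\mathcal B$ is within $1/2$ of the identity in the $\ell^\infty$ operator norm, and so it has an inverse of norm at most $2$. Set
$$\lambda=(\mathcal A\mathcal B)^{-1}(\mathbf 1-\mathcal A\mu_0),\qquad\mu=\mu_0+\mathcal B\lambda.$$
Then $\mathcal A\mu=\mathbf 1$ exactly. By (9), $\|\lambda\|_\infty=o(1)$, and hence $0\le\mu\le Cf$.

Let $X$ have density $c_m\mu$, where $c_m=1/\int\mu$, and let $N=\lfloor e^X\rfloor\le e^{m\rho}$. By (5), $\ell_N=c_m$ on $\mathcal V$.

*Step 4: Normalization.* Write $\bigcup_{x\in\mathcal V}T_x=(t_1,t_2]$. Then
$$\int\mu=1-\varepsilon_m+\int\mu(u)\,\mathbb P\big(\log\lfloor e^u\rfloor+W\notin(t_1,t_2]\big)\,du.$$
In the last integral, the points $u\notin(t_1,t_2]$ contribute at most $C\sum_{x\in\mathcal V'\setminus\mathcal V}p_x\le C\varepsilon_m$. By (7), the remaining points contribute at most
$$Cf(t_2)\int_0^\infty\omega(w)\,\mathbb P(W>w)\,dw+Cf(t_1)\int_{-\infty}^0\omega(w)\,\mathbb P(W\le w+1)\,dw.$$
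Both integrals are finite. Each $t_i$ is an endpoint of a cell indexed by $\mathcal V'\setminus\mathcal V$, so $f(t_i)\le C\varepsilon_m$. Since $\varepsilon_m\to0$ by (4), we conclude that $c_m=1+O(\varepsilon_m)$. ∎

### C. The error exponent

*Proof of Theorem II.3.* Write $\Theta=\min\{J_*(s_\rho),J_*(s_0)\}$. It is positive because $J_*$ is strictly convex with minimum value $0$ at $s_\delta$.

*Achievability.* For the $N$ of Theorem II.4,
$$q^{\rm best}_{N,m}(\mathcal E^c)=1-c_m(1-\varepsilon_m)=O(\varepsilon_m).$$
Every possible sequence has $q_\beta$-probability at least $e^{-Cm}$, so $\log\ell_N\le Cm$ everywhere. Hence $D_m(e^{m\rho})\le Cm\,\varepsilon_m$. Apply (4), and then let $\rho_1\downarrow0$ and $\rho_2\uparrow\rho$. This shows that the exponent is at least $\Theta$.

*Converse.* Suppose that, for some $\epsilon>0$ and along a subsequence, there is an $N\le e^{m\rho}$ with divergence at most $e^{-m(\Theta+2\epsilon)}$. The divergence dominates the Hellinger sum $\sum_xp_x(\sqrt{\ell_N(x)}-1)^2$. So, for any $s\ne s_0$ in the range of $\Lambda'$ with $J_*(s)<\Theta+\epsilon$, Lemma IV.3 implies
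$$\ell_N(x)\to1\quad\text{at lattice points }x=ms+O(1). \tag{10}$$

First suppose that $\Theta=J_*(s_\rho)$. Choose such an $s$ slightly above $s_\rho$. Then $e^{m\rho}Q(R\ge x)\to0$ by Lemma IV.3. Uniformly over $n\le e^{m\rho}$, it follows that
$$F(x)^n-F(x-)^n=(1+o(1))\,n\,Q(R=x).$$
Thus $\ell_N(x)=(1+o(1))\,\mathbb E[N]\,e^{-K(x)}$, and likewise at $x+h$. Hence $\ell_N(x)/\ell_N(x+h)\to e^{\beta_*h}\ne1$, contradicting (10).

Now suppose that $\Theta=J_*(s_0)$. Choose $s=\Lambda'(-b)$ with $b>0$ small and $\beta_*/b\notin\mathbb Z$. Put
$$F_j=F(x+jh),\qquad\Delta_j(n)=F_j^n-F_{j-1}^n,\qquad A=e^{(b+\beta_*)h}.$$
Lemma IV.3 gives $F_j/F_{j-1}\to e^{bh}$ and $p_{x+jh}/p_x\to A^j$ for fixed $j$. By (10),
$$\frac{\mathbb E[A^{-1}\Delta_1(N)+A\,\Delta_{-1}(N)]}{\mathbb E[\Delta_0(N)]}\to2. \tag{11}$$
On the other hand, for each fixed integer $n$,
$$\frac{A^{-1}\Delta_1(n)+A\,\Delta_{-1}(n)}{\Delta_0(n)}\to2\cosh\big(((n-1)b-\beta_*)h\big)>2. \tag{12}$$
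For all $n$ beyond a fixed $n_0$, we also have
$$\Delta_1(n)/\Delta_0(n)\ge(F_1/F_0)^n-1\ge e^{nbh/2}-1\ge3A.$$
So the left side of (12) is at least $2+c$ simultaneously for all $n\ge1$. This contradicts (11). ∎

## VI. Closeness of Best-of-$n$ and the KL-RL Distribution on Prefixes

*Proof of Theorem II.7.* Assume first that $\theta<1$. Let $R_k$ be the reward of the prefix $Y^{k+1}=(Y_0,\dots,Y_k)$, and define
$$S=\frac{R_k-ks_\delta}{\sigma\sqrt m},\qquad\Psi(u)=\frac1{\sqrt{1-\theta}}\exp\Big(-\frac{u^2}{2(1-\theta)}\Big).$$
The likelihood ratio of the two prefix laws is $\Psi_m=\mathbb E_{q_\beta}[\ell_n(R)\mid Y^{k+1}]$. We claim that $\Psi_m-\Psi(S)\to0$ uniformly over prefixes.

Given the prefix, the remaining $m-k$ steps follow the $\beta$-tilted law started at $Y_k$. Let $I=(x,x+a]$, where $a\in\mathcal H$ is positive and fixed. By Lemma III.1, both the conditional and the unconditional probability of $\{R\in I\}$ are at most $C/\sqrt m$. If $x=ms_\delta+O(\log m)$, the same lemma gives, uniformly over prefixes,
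$$q_\beta(R\in I\mid Y^{k+1})=\Psi(S)\,q_\beta(R\in I)+o(m^{-1/2}). \tag{13}$$

Let $x_*=ms_\delta+O(\log m)$ be the zero of $w_n$, and fix a large $M\in\mathcal H$. By Lemma IV.1, rewards outside $(x_*-M,x_*+M]$ contribute at most $Ce^{-cM}$ to each of $\Psi_m$ and $\mathbb E_{q_\beta}\ell_n(R)=1$.

Divide $(x_*-M,x_*+M]$ into intervals of length $a$. In the lattice case, take $a=h$, so that each interval contains one reward value. In the non-arithmetic case, (5) and Lemma IV.2 give, on this range,
$$\ell_n(x)=(1+o(1))\,\frac v{\varphi(0)}\,g\Big(w_n(x)+\log\frac{\beta_*\sigma}{\varphi(0)}\Big).$$
Thus $\ell_n/\sqrt m$ varies by at most $C_Ma+o(1)$ on each interval. Summing (13) over the intervals gives
$$\limsup_m\,\max|\Psi_m-\Psi(S)|\le Ce^{-cM}+C_M'a,$$
where the last term is absent in the lattice case. Let $a\to0$ in the non-arithmetic case, and then let $M\to\infty$. This proves the claim.

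Next, with $u=t/(\sigma\sqrt m)$,
$$\mathbb E_{q_\beta}e^{tS}=e^{-uks_\delta}\,\frac{\pi^\top G_{\beta+u}^kG_\beta^{m-k}\mathbf 1}{\pi^\top G_\beta^m\mathbf 1}\longrightarrow e^{\theta t^2/2}.$$
This follows from (3) along subsequences on which $k\to\infty$, and is immediate when $k$ is bounded. So $S$ converges in distribution to $V\sim\mathcal N(0,\theta)$.

Since $\Psi$ is bounded and continuous, the divergence $\mathbb E_{q_\beta}[\Psi_m\log\Psi_m]$ tends to $\mathbb E[\Psi(V)\log\Psi(V)]$. Reweighting $\mathcal N(0,\theta)$ by $\Psi$ gives $\mathcal N(0,\theta(1-\theta))$. The limit is therefore $-\frac12\log(1-\theta)-\frac\theta2$.

The case $\theta=1$ follows by data processing, on passing to shorter prefixes. The final assertion follows by taking subsequences along which $k/m$ converges. ∎

## VII. Conclusions

For Markov LMs, we strengthened the $o(m)$ closeness of [1] to statements about the unnormalized divergence. With a random number of samples, the divergence is bounded for every reward. It has an explicit optimal limit for regular rewards, and an exact exponential rate of decay for lattice rewards. With a deterministic number of samples and a regular reward, it vanishes precisely on prefixes of sublinear length.

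We have not obtained a rate of convergence for non-arithmetic rewards. Also, the exponent-optimal law of $N$ uses the full distribution of the reward, whereas (2) uses one model-dependent number. Finding how much knowledge of the model is needed for exponential accuracy is a natural next step.

## VIII. AI Use Statement

This paper, including its proofs, was written by an AI system. No result relies on numerical computation.

## References

[1] H. Balasundaram and V. A. Rameshwar, "The asymptotics of language model alignment with memory," arXiv:2610.01828, 2026.

[2] J. Q. Yang, S. Salamatian, Z. Sun, A. T. Suresh, and A. Beirami, "Asymptotics of language model alignment," in *Proc. IEEE ISIT*, 2024.

[3] A. Beirami et al., "Theoretical guarantees on the best-of-n alignment policy," in *Proc. ICML*, 2025.

[4] H. Khalaf, C. M. Verdun, A. Oesterling, H. Lakkaraju, and F. P. Calmon, "Inference-time reward hacking in large language models," arXiv:2506.19248, 2025.

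[5] C. M. Verdun, A. Oesterling, H. Lakkaraju, and F. P. Calmon, "Soft best-of-n sampling for model alignment," arXiv:2505.03156, 2025.

[6] Y. Liu, S. Wan, and D. Gündüz, "ExpBoN: Exponential-noise best-of-n for efficient test-time LLM alignment," arXiv:2609.21899, 2026.

[7] S. Chatterjee and P. Diaconis, "The sample size required in importance sampling," *Ann. Appl. Probab.*, vol. 28, 2018.

[8] A. Block and Y. Polyanskiy, "The sample complexity of approximate rejection sampling with applications to smoothed online learning," in *Proc. COLT*, 2023.

[9] P. Diaconis and D. Freedman, "Conditional limit theorems for exponential families and finite versions of de Finetti's theorem," *J. Theoret. Probab.*, vol. 1, 1988.

[10] A. Dembo and O. Zeitouni, "Refinements of the Gibbs conditioning principle," *Probab. Theory Related Fields*, vol. 104, 1996.

[11] I. Csiszár, T. M. Cover, and B.-S. Choi, "Conditional limit theorems under Markov conditioning," *IEEE Trans. Inf. Theory*, vol. 33, 1987.

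[12] C. D. Meyer, *Matrix Analysis and Applied Linear Algebra*. SIAM, 2000.

[13] T. Kato, *Perturbation Theory for Linear Operators*. Springer, 1966.

[14] S. V. Nagaev, "Some limit theorems for stationary Markov chains," *Theory Probab. Appl.*, vol. 2, 1957.

[15] R. R. Bahadur and R. Ranga Rao, "On deviations of the sample mean," *Ann. Math. Statist.*, vol. 31, 1960.

[16] N. Wiener, "Tauberian theorems," *Ann. of Math.*, vol. 33, 1932.

[17] J. D. Vaaler, "Some extremal functions in Fourier analysis," *Bull. Amer. Math. Soc.*, vol. 12, 1985.

## Appendix A: Proof of Lemma III.1

Suppose that $\mathcal H=\{0\}$. Then, for each $m$, $R$ is a function of $(Y_0,Y_m)$. Every value of this pair has $Q$-probability bounded below, so $d_{KL}(q_b,Q)=bL_m'(b)-L_m(b)$ is bounded in $m$. This forces $\delta_{\max}=0$, contrary to Assumption II.3.

Hence there are two paths of some length $l$, from a state $i$ to a state $j$, with different rewards. Under $q_b$, condition on $Y_0,Y_l,Y_{2l},\dots$. The rewards of the resulting blocks are independent, and a block with endpoints $(i,j)$ has a fixed positive variance. By (3), the expected number of such blocks is at least $cm$. Thus $L_m''(b)=\operatorname{Var}_{q_b}(R)\ge cm$, and $\Lambda''(b)>0$.

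It suffices to prove the local limit statement conditionally on $Y_0=i$ and $Y_m=j$, for each pair $(i,j)$. Let $\nu$ be the conditional law of $R-m\Lambda'(b)$. Its characteristic function is
$$\chi(t)=e^{-\mathrm itm\Lambda'(b)}\,(G_{b+\mathrm it}^m)_{ij}\big/(G_b^m)_{ij}.$$
The following hold uniformly for $b$ in a compact set.

- By (3) and Taylor's theorem, $|\chi(t)|\le Ce^{-cmt^2}$ on a fixed neighborhood of $0$. Also, $\chi(u/(\sigma_b\sqrt m))\to e^{-u^2/2}$ locally uniformly in $u$.
- By Wielandt's theorem and compactness, $|\chi(t)|\le Ce^{-cm}$ on each compact subset of $\{t:t\mathcal H\not\subset2\pi\mathbb Z\}$.

If $\mathcal H=h\mathbb Z$, then $\nu$ is carried by one coset of $h\mathbb Z$. For $y$ in that coset, Fourier inversion and the two estimates give
$$\sigma_b\sqrt m\,\nu(\{y\})=\frac{h\sigma_b\sqrt m}{2\pi}\int_{-\pi/h}^{\pi/h}e^{-\mathrm ity}\chi(t)\,dt=h\,\varphi\Big(\frac y{\sigma_b\sqrt m}\Big)+o(1),$$
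uniformly in $y$. A half-open interval of length $a$ contains exactly $a/h$ points of the coset, which proves the claim.

If $\mathcal H=\mathbb R$, let $\phi$ be continuous and integrable, with $\hat\phi(t)=\int\phi(y)e^{-\mathrm ity}dy$ compactly supported. The same estimates give, uniformly in $x$,
$$\sigma_b\sqrt m\int\phi(y-x)\,\nu(dy)=\frac{\sigma_b\sqrt m}{2\pi}\int\hat\phi(t)e^{-\mathrm itx}\chi(t)\,dt=\varphi\Big(\frac x{\sigma_b\sqrt m}\Big)\int\phi+o(1).$$
For every $\epsilon>0$, Selberg's construction [17] gives two such functions with $\phi_-\le\mathbf 1_{(0,a]}\le\phi_+$ and $\int(\phi_+-\phi_-)<\epsilon$. The claim follows. ∎

## Appendix B: Proofs of Lemmas IV.1–IV.3

*Proof of Lemma IV.1.* Write $w=w_n(x)$. Since $F(x)^n-F(x-)^n\le nF(x)^{n-1}Q(R=x)$,
$$\ell_n(x)\le\sqrt m\,e^{-w}\exp\big(-(n-1)Q(R>x)\big).$$
This settles the case $w\ge0$. Suppose that $w<0$, so that $\xi(x)\le M$. Fix a positive $a\in\mathcal H$. For real $y$ with $|\xi(y)|\le M+1$, Lemma III.1 gives
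$$(n-1)Q(R>y)\ge(n-1)e^{-K(y)-\beta a}\,q_\beta(R\in(y,y+a])\ge c\,e^{-w_n(y)}.$$
If $\xi(x)\ge-M-1$, take $y=x$ and use $e^{-w}\exp(-ce^{-w})\le Ce^{w}$.

Otherwise, take $y>x$ with $\xi(y)=-M-1$. Then $(n-1)Q(R>x)\ge ce^v/\sqrt m\ge2|w|$, because $|w|\le Cm$ on $\mathcal R_m$. The bound follows in this case too. ∎

For the other two lemmas we use the identity
$$Q(R=y)=e^{L_m(b)-bx}\,e^{-b(y-x)}\,q_b(R=y). \tag{14}$$
We also use that, as $u\downarrow0$, the function $-\log(-\log(1-u))$ equals $-\log u+O(u)$ and has derivative $-(1+O(u))/u$.

*Proof of Lemma IV.2.* By (14),
$$Q(R>x)=e^{-K(x)}\,\mathbb E_{q_\beta}\big[e^{-\beta(R-x)}\mathbf 1_{\{R>x\}}\big].$$
Split $(x,\infty)$ into intervals of length $a$. By Lemma III.1, each has $q_\beta$-probability at most $C/\sqrt m$. Each one at bounded distance from $x$ has probability $(a\varphi(\xi(x))+o(1))/(\sigma\sqrt m)$.

In the lattice case, take $a=h$. Then $p_x=(1+o(1))\beta_*h\,\varphi(\xi(x))/v$, and dominated convergence gives
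$$Q(R>x)=(1+o(1))\,\frac{e^{-K(x)}p_x}{e^{\beta_*h}-1}.$$
Hence $Q(R\ge x)/Q(R>x)\to e^{\beta_*h}$ and $|T_x|\to\beta_*h$. Both assertions follow.

In the non-arithmetic case, let $a\to0$ after $m\to\infty$. This gives $p_x=o(m^{-1/2})$, and shows that both $Q(R>x)$ and $Q(R\ge x)$ equal $(1+o(1))e^{-K(x)}\varphi(\xi(x))/v$. The location of $T_x$ follows. By the mean value theorem,
$$|T_x|=(1+o(1))\frac{Q(R=x)}{Q(R>x)}=(1+o(1))\frac{v\,p_x}{\varphi(\xi(x))}.\qquad∎$$

*Proof of Lemma IV.3.* Use (14) with $b=b_x$, for which $L_m(b)-bx=-mJ(x/m)+O(1)$.

If $b>0$, summing over intervals of a fixed length $a\in\mathcal H$ shows that $Q(R>x)$ and $Q(R\ge x)$ are both within constant factors of $m^{-1/2}e^{-mJ(x/m)}$. This proves part 1.

In the lattice case, Lemma III.1 shows that $Q(R=x)$ is within constant factors of $m^{-1/2}e^{-mJ(x/m)}$, for either sign of $b$. It also shows that
$$e^{bjh}\,Q(R=x+jh)/Q(R=x)$$
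tends to $1$ for each fixed $j\in\mathbb Z$, and is bounded uniformly in $j$. Now $p_x=e^{K(x)}Q(R=x)$, with $K(x)=\beta_*x-m\Lambda(\beta_*)+O(1)$ and $K(x+h)-K(x)=\beta h$. The two formulas for $p_x$ follow.

Finally, summing geometric series gives $Q(R\ge x)/Q(R>x)=e^{bh}+o(1)$ when $b>0$, and $F(x)/F(x-h)=e^{|b|h}+o(1)$ when $b<0$. The first of these implies $|T_x|=bh+o(1)$. ∎

## Appendix C: Proof of Lemma V.1

We have $\int g\omega<\infty$ and $\omega(w+y)\le\omega(w)\omega(y)$. So the functions $\psi*g$ form a linear subspace of $L^1(\omega\,dw)$.

If this subspace is not dense, the Hahn–Banach theorem gives a measurable $\phi$, not almost everywhere zero, with $|\phi|\le\omega$ and $\int\phi\,(\psi*g)=0$ for all $\psi$. The continuous function $y\mapsto\int\phi(w)g(w-y)\,dw$ then vanishes identically. Substituting $u=e^{-w}$ gives
$$\int_0^\infty\phi(-\log u)\,e^{-e^yu}\,du=0\qquad\text{for all }y\in\mathbb R.$$
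The function $\phi(-\log u)$ is bounded by $u^{-\kappa_+}+u^{-\kappa_-}$. It is therefore integrable near zero and grows at most polynomially. By uniqueness of the Laplace transform it vanishes almost everywhere, a contradiction. ∎

## Appendix D: Proof of Proposition II.5

The upper bound follows from Lemma IV.1, which gives $\ell_n\le C\sqrt m$.

For the lower bound, fix $\epsilon>0$ with $[\delta-3\epsilon,\delta+3\epsilon]\subset(0,\delta_{\max})$. Using (5), realize the best-of-$n$ reward $R$ through $\log n+W\in T_R$.

Suppose that $|\log n-m\delta|>m\epsilon$. By Lemma IV.3, the event $\{ms_{\delta-\epsilon/2}<R\le ms_{\delta+\epsilon/2}\}$ has best-of-$n$ probability $o(1)$, uniformly in $n$. By (4), its complement has $q_\beta$-probability at most $Ce^{-cm}$. Data processing then gives a divergence of at least $cm$.

Otherwise, define $x_n>ms_0$ by $mJ(x_n/m)+\frac12\log m=\log n$. On $\{|W|\le m\epsilon\}$, Lemma IV.3 gives $R/m\in[s_{\delta-3\epsilon},s_{\delta+3\epsilon}]$ and
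$$m\,|J(R/m)-J(x_n/m)|\le|W|+C.$$
Since $J'$ is bounded away from zero on this interval, $|R-x_n|\le C(1+|W|)$. The complementary event is exponentially unlikely, and $|R-x_n|\le Cm$ always. Hence $\mathbb E_{q^{\rm best}_{n,m}}|R-x_n|\le C$.

Lemma III.1 gives $\mathbb E_{q_\beta}e^{-|R-x_n|}\le C/\sqrt m$. The Donsker–Varadhan inequality now yields
$$d_{KL}(q^{\rm best}_{n,m},q_\beta)\ge-\mathbb E_{q^{\rm best}_{n,m}}|R-x_n|-\log\mathbb E_{q_\beta}e^{-|R-x_n|}\ge\tfrac12\log m-C.\qquad∎$$

## Appendix E: Proof of Proposition II.6

Take $\epsilon<1/2$. We have
$$R=m+S+Y_m+\epsilon(Y_m-Y_0),\qquad S=Y_1+\dots+Y_{m-1}.$$
Under both $Q$ and $q_\beta$, the variables $S,Y_0,Y_m$ are independent and $S$ is binomial. Also, $\Lambda(b)=b+\log\frac{1+e^b}2$. Thus $\delta_{\max}=\log 2$, and $B:=e^{\beta_*}>1$ does not depend on $\epsilon$.

For each integer $l$ with $|l-mB/(1+B)|\le\sqrt m$, consider the three consecutive reward values
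$$x_1=m+l-1+\epsilon,\qquad x_2=m+l-\epsilon,\qquad x_3=m+l.$$
Their probabilities $Q_i=Q(R=x_i)$ are proportional to $\binom{m-1}{l-2}$, $\binom{m-1}{l}$ and $\binom{m-1}{l}+\binom{m-1}{l-1}$. Hence $Q_1:Q_2:Q_3$ tends to $B^2:1:(1+B)$, uniformly in $l$. By the de Moivre–Laplace theorem, $p_{x_i}\ge c/\sqrt m$.

Suppose that the divergence tends to zero along a subsequence. Pinsker's inequality gives $\sum_xp_x|\ell_N(x)-1|\to0$. There are at least $\sqrt m$ disjoint triples, so we can choose $l$ with $\ell_N(x_i)\to1$ for $i=1,2,3$.

The function $u\mapsto\mathbb E[u^N]$ has a nonnegative third derivative on $(0,1)$. Its slope across $[F(x_i-),F(x_i)]$ is $A_i=\ell_N(x_i)e^{K(x_i)}$. Nonnegativity of its third divided difference gives
$$\frac{A_3-A_2}{Q_2+Q_3}\ge\frac{A_2-A_1}{Q_1+Q_2}.$$
Multiplying by $Q_2e^{-K(x_3)}$ and passing to the limit, we obtain
$$\frac{1-B^{-\epsilon}}{2+B}\ge\frac{B^{-\epsilon}-B^{\epsilon-1}}{1+B^2}.$$
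As $\epsilon\downarrow0$, the left side tends to zero and the right side tends to a positive number. This is a contradiction for all small enough $\epsilon$. ∎
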